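# The Horizon Cost of Finding a Stationary Policy: Matching Bounds for Every Nondegenerate Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced policy gradient methods find an $\epsilon$-stationary policy from $O(\epsilon^{-3})$ trajectories. We determine how this number depends on the effective horizon $\bar H$, and we show that choosing a simple policy class does not reduce it. Once the horizon is at least polylogarithmic, the answer is $\bar H^{9/2}\epsilon^{-3}$ up to logarithmic factors. The upper bound is attained by the SHARP algorithm of Salehkaleybar et al. The lower bound holds for learners that know the policy class, observe entire trajectories, explore with arbitrary policies, and have unlimited computation. For linear Gaussian policies it applies to finding any stationary point. For every class with logarithmically many independently adjustable action probabilities, including log-linear policies with two actions, it applies to finding a stationary point that is not much worse than the initial policy. The proof uses the horizon itself: a long episode lets the environment measure the policy and then reward it according to a landscape of our choice.

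## 1 Introduction

In Reinforcement Learning (RL), an agent improves a policy by interacting with an unknown Markov Decision Process (MDP). Policy gradient methods do this by stochastic ascent on the expected return $J(\theta)$ of a parameterized policy. Since $J$ is non-concave, they are usually compared by the number of trajectories needed to reach an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP).

Variance reduction has lowered this number from $O(\epsilon^{-4})$ to $O(\epsilon^{-3})$ (Papini et al., 2018; Shen et al., 2019; Xu et al., 2020). The SHARP algorithm of Salehkaleybar et al. (2022) obtains this rate with two trajectories per iteration and no importance sampling. That paper states a complexity of $O((1-\gamma)^{-2}\epsilon^{-3})$ for discount factor $\gamma$, and cites oracle lower bounds as evidence of optimality in $\epsilon$.

Oracle lower bounds leave two questions open in RL. They do not involve the horizon. They also hide the structure of the objective, whereas an RL practitioner knows the policy class and often chooses a very simple one. Even a lower bound for a specially designed parameterization would leave room for faster methods for Gaussian or softmax policies.

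We answer both questions. Our contributions are as follows.

- With a suitable initial learning rate and a causal Hessian estimator, SHARP needs $O(\bar H^{9/2}\epsilon^{-3})$ trajectories, where $\bar H=\sum_{h<H}\gamma^h$.
- For **each** policy class satisfying a mild rank condition, every learner needs $\tilde\Omega(\bar H^{9/2}\epsilon^{-3})$ trajectories to find an $\epsilon$-FOSP that is not much worse than the initial policy. We construct only the environment.
- For linear policies with Gaussian or logistic noise, the same bound holds for finding any $\epsilon$-FOSP in $\mathbb R^d$. Hence the minimax horizon exponent under the standard assumptions is $9/2$.
- The horizon changes the exponent of $\epsilon$. The same two-action log-linear class needs at most $\epsilon^{-2-o(1)}$ trajectories at short horizons, and $\tilde\Omega(\epsilon^{-3})$ at polylogarithmic horizons.

Section 2 defines the problem and recalls SHARP. Section 3 states the results. Section 4 compares them with earlier work, and Section 5 concludes.

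## 2 Preliminaries

### 2.1 Notations and problem definition

A *policy class* is a family of distributions $\pi_\theta(\cdot|o)$ on an action set $\mathcal A$, indexed by $\theta\in\mathbb R^d$ and an input $o\in\mathcal O$, such as a feature vector. An *environment* is an MDP with action set $\mathcal A$, together with a map $o(\cdot)$ from states to inputs. We write $\pi_\theta(a|s)=\pi_\theta(a|o(s))$. As usual with function approximation, different states may have the same input. For a horizon $H$ and $\gamma\in(0,1]$, let

$$
J(\theta)=\mathbb E_{\pi_\theta}\sum_{h=0}^{H-1}\gamma^h r(s_h,a_h),\qquad \bar H=\sum_{h=0}^{H-1}\gamma^h .
$$

Thus $\bar H$ is of order $\min\{H,1/(1-\gamma)\}$.

A *learner* knows the class and an initial parameter $\theta_0$. It collects $n$ trajectories adaptively and returns $\hat\theta$. It sees all states, actions and rewards. It may act by any randomized history-dependent rule, inside or outside the class.

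Following the literature, a learner finds an $\epsilon$-FOSP if $\mathbb E\|\nabla J(\hat\theta)\|\le\epsilon$. For softmax policies this goal can be vacuous, since saturating the logits makes the gradient small without any data. We therefore also call a point $\theta$ a *non-degrading $\epsilon$-FOSP* if

$$
\|\nabla J(\theta)\|\le\epsilon\quad\text{and}\quad J(\theta)>J(\theta_0)-R_0\bar H/32,
$$

where $R_0$ bounds the rewards. The second condition only forbids losing a constant fraction of the entire range of returns.

Throughout, $c$ and $C$ are positive absolute constants.

### 2.2 Momentum with a second-order correction

Along a trajectory $\tau$, let $S_t=\sum_{h\le t}\nabla\log\pi_\theta(a_h|s_h)$ and $N_t=\sum_{h\le t}\nabla^2\log\pi_\theta(a_h|s_h)$. Then

$$
g(\tau;\theta)=\sum_{t<H}\gamma^t r(s_t,a_t)S_t,\qquad
B(\tau;\theta)=\sum_{t<H}\gamma^t r(s_t,a_t)\,(S_tS_t^\top+N_t)
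$$

are unbiased estimators of $\nabla J(\theta)$ and $\nabla^2J(\theta)$. This $B$ is the causal form of the Hessian estimator (see Furmston et al., 2016). It omits mean-zero terms that appear in the estimator of Salehkaleybar et al.

We use SHARP with $\alpha_t=t^{-2/3}$, $\eta_t=\eta_0t^{-2/3}$, $\theta_1=\theta_0$ and $v_0=0$. Iteration $t\ge1$ draws $\theta_t^b$ uniformly from the segment $[\theta_{t-1},\theta_t]$, samples independent trajectories $\tau_t\sim\pi_{\theta_t}$ and $\tau_t^b\sim\pi_{\theta_t^b}$, and sets

$$
v_t=(1-\alpha_t)\big(v_{t-1}+B(\tau_t^b;\theta_t^b)(\theta_t-\theta_{t-1})\big)+\alpha_t g(\tau_t;\theta_t),\qquad
\theta_{t+1}=\theta_t+\eta_t\frac{v_t}{\|v_t\|}.
$$

The step is zero if $v_t=0$. The output is uniform on $\theta_1,\dots,\theta_T$.

## 3 The Trajectory Complexity of Stationary Policies

All proofs are in the appendix.

### 3.1 Convergence Analysis

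**Assumption 1 (Bounded reward).** $|r(s,a)|\le R_0$ for all $s,a$.

**Assumption 2 (Parameterization regularity).** $\|\nabla\log\pi_\theta(a|o)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|o)\|\le L$ for all $\theta,o,a$.

Put $\Gamma=(G^2+L/\sqrt{\bar H})^{1/2}$.

**Lemma 1.** *Under Assumptions 1 and 2, for every $\theta$ and every unit vector $u$,*

$$
(\mathbb E\|g\|^2)^{1/2}\le \sigma_g:=R_0G\bar H^{3/2},\qquad
(\mathbb E\|Bu\|^2)^{1/2}\le \sigma_B:=3R_0\Gamma^2\bar H^2 .
$$

The first bound is known (Yuan et al., 2022). The second replaces the bound of order $\bar H^3$ used in the original analysis of SHARP.

**Theorem 1.** *Under Assumptions 1 and 2, let $\eta_0=\nu/(\Gamma\sqrt{\bar H})$ with $\nu\in(0,1]$. Then SHARP satisfies*

$$
\mathbb E\|\nabla J(\hat\theta)\|\le\frac{35R_0\Gamma\bar H^{3/2}}{\nu T^{1/3}},\qquad
\mathbb E\big(J(\theta_0)-J(\hat\theta)\big)_+\le25\nu R_0\bar H(1+\log T).
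$$

With $\nu=1$, SHARP finds an $\epsilon$-FOSP from $O(R_0^3\Gamma^3\bar H^{9/2}\epsilon^{-3})$ trajectories. With $\nu=c/(1+\log T)$, Markov's inequality gives a non-degrading $\epsilon$-FOSP with probability $2/3$, at the price of a cubed logarithm.

### 3.2 Lower Bounds

A *probe* is a pair $(o_i,\mathcal A_i)$ with $o_i\in\mathcal O$ and $\mathcal A_i\subseteq\mathcal A$. Given $k$ probes, define

$$
p_i(\theta)=\pi_\theta(\mathcal A_i|o_i),\qquad
\lambda(\theta)=\min_{\|u\|=1}\Big\|\sum_{i=1}^k u_i\nabla p_i(\theta)\Big\|.
$$

Thus $\lambda(\theta)>0$ means that the $k$ probabilities can be adjusted independently at $\theta$. The next theorem assumes only that they are differentiable.

**Theorem 2.** *Fix any policy class, any $\theta_0$, and any $k$ probes, with $k\ge12$ even. Let $\bar H\ge2k$ and $n\ge2$. For every learner using $n$ trajectories, there is a finite-state environment satisfying Assumption 1 in which, with probability at least $3/4$, one of the following holds:*

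*(a) $J(\hat\theta)\le J(\theta_0)-R_0\bar H/32$;*

*(b) $\|p(\hat\theta)-p(\theta_0)\|_\infty\le Ck^{5/2}n^{4/k}\sqrt{\log(kn)/\bar H}$, and*

$$
\|\nabla J(\hat\theta)\|\ge \frac{c\,\lambda(\hat\theta)}{k^{7/2}\sqrt{\log(kn)}}\cdot\frac{R_0\bar H^{3/2}}{n^{1/3+8/k}} .
$$

**Assumption 3 (Nondegeneracy of rank $k$).** There are $k$ probes and $\lambda,\Delta>0$, with $\Delta\le 1$, such that $\lambda(\theta)\ge\lambda$ whenever $\|p(\theta)-p(\theta_0)\|_\infty\le\Delta$.

**Corollary 1.** *Let $X=\lambda R_0\bar H^{3/2}/\epsilon\ge C$. Suppose that Assumption 3 holds with $k=2\lceil\log X\rceil$ and that $\bar H\ge C\Delta^{-2}\log^6X$. A learner that finds a non-degrading $\epsilon$-FOSP with probability $2/3$ in every environment satisfying Assumption 1 must use*

$$
n\ge\frac{c}{\log^{12}X}\cdot\frac{\lambda^3R_0^3\bar H^{9/2}}{\epsilon^3}
$$

*trajectories.*

Under Assumptions 1–3, SHARP is therefore optimal for the given class, up to logarithms and the factor $(\Gamma/\lambda)^3$.

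**Remark 1.** Suppose that $k$ inputs have orthonormal features $\phi(o_i)$. Let $\theta=(\theta',\theta'')$ and $m_\theta(o)=\langle\theta',\phi(o)\rangle+f_{\theta''}(o)$, where $f$ is zero or any differentiable network. Differentiating in $\theta'$ verifies Assumption 3 in two standard cases.

- For two actions with logit $m_\theta$ and initial probabilities in $[1/4,3/4]$, it holds with $\Delta=1/8$ and $\lambda=7/64$.
- For Gaussian actions with mean $m_\theta$ and variance $\sigma^2$, take $\mathcal A_i=(m_{\theta_0}(o_i),\infty)$. It holds with $\Delta=1/4$ and $\lambda=0.3/\sigma$.

Some such assumption is necessary. A parameter that represents the initial policy and has zero score is a non-degrading stationary point in every environment.

For policies that do not saturate, the condition on the return can be removed.

**Theorem 3.** *Consider the class $a=\langle\theta,\phi(o)\rangle+\sigma\xi$, where $\xi$ is standard Gaussian or standard logistic. Suppose that $2k$ inputs have orthonormal features, with $k\ge12$ even. Let $n\ge2$ and $\bar H\ge Ck\log(kn)$. For every learner using $n$ trajectories, there is an environment satisfying Assumption 1 in which, with probability at least $3/4$,*

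$$
\|\nabla J(\hat\theta)\|\ge\frac{c}{k^{9/2}\sqrt{\log(kn)}}\cdot\frac{R_0\bar H^{3/2}}{\sigma\,n^{1/3+8/k}} .
$$

**Corollary 2.** *Let $X=R_0G\bar H^{3/2}/\epsilon\ge C$. Suppose that $d\ge4\lceil\log X\rceil$, $\bar H\ge C\log^2X$, and $G^2/2\le L\le G^2\sqrt{\bar H}$. Under Assumptions 1 and 2, the minimax number $n^*$ of trajectories needed to find an $\epsilon$-FOSP in $\mathbb R^d$ satisfies*

$$
\frac{c}{\log^{15}X}\cdot\frac{R_0^3G^3\bar H^{9/2}}{\epsilon^3}\ \le\ n^*\ \le\ C\,\frac{R_0^3G^3\bar H^{9/2}}{\epsilon^3}.
$$

**Remark 2.** For $H$ of order $1/(1-\gamma)$, Theorem 1 of Salehkaleybar et al. bounds the gradient by $O((1-\gamma)^{-2}T^{-1/3})$. This yields $O((1-\gamma)^{-6}\epsilon^{-3})$ trajectories. Their Corollary 1 states the exponent $2$ in place of $6$. Our Corollary 2 shows that no algorithm has an exponent below $9/2$.

**Remark 3.** A condition on the horizon is needed in Corollary 1. Fix $R_0,G,L$ and a finite action set. If $H=o(\log(1/\epsilon))$, then $d\,\epsilon^{-2-o(1)}$ trajectories suffice for a non-degrading $\epsilon$-FOSP (Appendix C). For two-action log-linear policies with $d=C\log(1/\epsilon)$ orthonormal features, the exponent of $1/\epsilon$ thus rises from at most $2$ to exactly $3$ as $\bar H$ grows to $C\log^6(1/\epsilon)$.

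**Remark 4.** In the hard environments, only one layer of transitions is unknown. The lower bounds therefore also apply to calls to a generative model. In the episodic model, reaching that layer takes at least $\bar H/4$ steps. Hence $\tilde\Omega(\bar H^{11/2}\epsilon^{-3})$ transitions are needed, even if episodes may be stopped early. SHARP matches this when $H=O(\bar H)$.

## 4 Related Work

Arjevani et al. (2020, 2023) proved $\Omega(\epsilon^{-3})$ bounds for stochastic derivative oracles. The closest work in RL is that of Paczolay et al. (2026). They prove an $\Omega(\epsilon^{-3})$ bound in a black-box model that hides states and actions and lets rewards depend on the parameter. They note that it does not establish a lower bound for observed trajectories. Our results hold for observed trajectories, and the policy class is given in advance.

| Result | Setting | Bound |
|---|---|---|
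| Liu et al. (2020) | Importance weights of variance at most $W$ | $O((W+\sigma_g^2)\bar H^{5/2}\epsilon^{-3})$ |
| Salehkaleybar et al. (2022), Theorem 1 | Assumptions 1, 2 | $O(\bar H^6\epsilon^{-3})$ |
| Theorem 1 | Assumptions 1, 2 | $O(\bar H^{9/2}\epsilon^{-3})$ |
| Paczolay et al. (2026) | Black-box rewards and scores | $\Omega(\epsilon^{-3})$ |
| Corollary 1 | Each nondegenerate class, non-degrading FOSP | $\tilde\Omega(\bar H^{9/2}\epsilon^{-3})$ |
| Theorem 3 | Linear policies, any FOSP | $\tilde\Omega(\bar H^{9/2}\epsilon^{-3})$ |

*Table 1: Sample complexity of finding a stationary policy.*

Cesani et al. (2026) give a two-point lower bound for the suboptimality gap, which is a different criterion. Li et al. (2021) show that softmax policy gradient can take exponential time, which is a statement about one algorithm. Montenegro et al. (2025) obtain $\tilde O(d\epsilon^{-2})$, in our normalization, by reusing trajectories when importance weights have bounded variance. Our bounds show that this rate cannot hold without an additional assumption, even for linear policies.

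Our construction borrows several ideas. Hidden paths give lower bounds for local search and stationary points (Aldous, 1983; Vavasis, 1993; Bubeck and Mikulincer, 2020). The use of both successor and predecessor information to remove spurious stationary points comes from continuous local search (Hubáček and Yogev, 2017; Fearnley et al., 2021). Hollender and Zampetakis (2023) use periodic tiling to obtain bounded unconstrained instances. Babichenko and Rubinstein (2021) realize hard landscapes as expected payoffs of mixed strategies.

We add two ingredients. One is an environment that converts an arbitrary policy class into noisy coordinates. The other is a landscape that stays non-stationary under this noise, while each of its $\ell$ stages costs $\ell^2$ observations.

## 5 Conclusion

Finding a stationary policy costs $\tilde\Theta(\bar H^{9/2}\epsilon^{-3})$ trajectories, in the two senses made precise above. The cost is already present for the simplest policy classes. Higher-order derivatives, trajectory reuse and off-policy exploration cannot improve on SHARP by more than logarithmic factors in this regime.

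We have not optimized the logarithms, and we have not determined the dependence on $L$ outside the range of Corollary 2. Our environments have more states than the policy distinguishes, so fully tabular policies are not covered.

## Appendix A. Proof of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Write $\psi_h=\nabla\log\pi_\theta(a_h|s_h)$ and $D_h=\psi_h\psi_h^\top+\nabla^2\log\pi_\theta(a_h|s_h)$. Differentiating $\int\pi_\theta=1$ once and twice shows that both have mean zero given the past and $s_h$. In particular, $\mathbb E\|S_t\|^2\le(t+1)G^2$.

The process $(S_tS_t^\top+N_t)u$ is a martingale with increments

$$
(S_{t-1}\psi_t^\top+\psi_tS_{t-1}^\top+D_t)u .
$$

The increment at time $t$ has $L^2$ norm at most $2G^2\sqrt t+G^2+L$. By orthogonality, the process has $L^2$ norm at most $3G^2(t+1)+L\sqrt{t+1}$.

Expanding the square gives $\sum_{t<H}\gamma^t(t+1)\le\bar H^2$. Cauchy–Schwarz then gives $\sum_{t<H}\gamma^t\sqrt{t+1}\le\bar H^{3/2}$. Both claims follow from Minkowski's inequality. ∎

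The proof uses only conditional second moments of $\psi_h$ and $D_h$. Lemma 1 and Theorem 1 therefore also hold for linear Gaussian policies with $\|\phi\|\le1$, taking $G^2=L=\sigma^{-2}$.

**Proof of Theorem 1.** We follow the argument of Salehkaleybar et al., using Lemma 1. Let $\Sigma=R_0\Gamma\bar H^{3/2}$, so that $\sigma_g\le\Sigma$ and $\sigma_B\eta_0\le3\Sigma$. The error $e_t=v_t-\nabla J(\theta_t)$ satisfies

$$
\begin{aligned}
e_t={}&(1-\alpha_t)e_{t-1}+\alpha_t\big[g(\tau_t;\theta_t)-\nabla J(\theta_t)\big]\\
&+(1-\alpha_t)\big[B(\tau_t^b;\theta_t^b)(\theta_t-\theta_{t-1})-\nabla J(\theta_t)+\nabla J(\theta_{t-1})\big].
\end{aligned}
$$

Given the past, the two brackets are independent and have mean zero. For the second, this follows by integrating the Hessian along the segment. Since $\eta_{t-1}^2\le3\eta_t^2$ for $t\ge2$,

$$
\mathbb E\|e_t\|^2\le(1-t^{-2/3})\,\mathbb E\|e_{t-1}\|^2+28\Sigma^2t^{-4/3}.
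$$

We have $\mathbb E\|e_1\|^2\le\Sigma^2$ and $(t-1)^{-2/3}-t^{-2/3}\le\frac23t^{-2/3}(t-1)^{-2/3}$. Induction gives $\mathbb E\|e_t\|^2\le84\Sigma^2t^{-2/3}$, so $\mathbb E\|e_t\|\le9.2\,\Sigma t^{-1/3}$.

By Lemma 1, $J$ is $\sigma_B$-smooth. Hence

$$
J(\theta_{t+1})-J(\theta_t)\ge\eta_t\big(\|\nabla J(\theta_t)\|-2\|e_t\|\big)-\sigma_B\eta_t^2/2. \tag{1}
$$

Summation by parts gives $\sum_{t\le T}(J(\theta_{t+1})-J(\theta_t))/\eta_t\le2R_0\bar H/\eta_T$. Dividing (1) by $\eta_t$ and averaging yields

$$
\mathbb E\|\nabla J(\hat\theta)\|\le(2/\nu+27.6+4.5)\,\Sigma T^{-1/3}.
$$

Also by (1), the loss in return at any iterate is at most $\sum_{t\le T}(2\eta_t\|e_t\|+\sigma_B\eta_t^2/2)$. Its expectation is at most $\nu R_0\bar H\,(18.4(1+\log T)+6)$. ∎

## Appendix B. Proof of Theorems 2 and 3

The environment spends the first part of an episode measuring the policy, to accuracy about $\bar H^{-1/2}$. It then pays a return of order $R_0\bar H$, with a probability that depends on the measurement. This probability changes by about $1/\ell$ per unit of accuracy, except near a target that takes $\ell^3$ episodes to locate.

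### B.1 The landscapes

Set

$$
\ell=\lceil(n+1)^{1/3}\rceil,\quad D=\frac{k-2}{2},\quad q=\lceil(65\ell^5)^{1/D}\rceil,\quad\delta=\frac1{16k^2},
$$

$$
K=16q,\qquad A=300kq\ell,\qquad U=A(K+3).
$$

Since $k\ge12$, we have $2\le q\le Cn^{4/k}$ and $U\le Ck\,n^{1/3+8/k}$.

Let $V=\{0,\dots,q-1\}^D$. Fix disjoint sets $V_1,\dots,V_\ell\subset V\setminus\{0\}$, each of size $64\ell^4$. A *key sequence* is $x=(x_0,\dots,x_\ell)$ with $x_0=0$ and $x_t\in V_t$.

A *direction* is a signed coordinate vector. A function $f$ has *slope at least $a$ along the direction $u$ near $\zeta$* if $f(\zeta'+su)-f(\zeta')\ge as$ whenever $s\ge0$ and both points lie within $\ell_\infty$ distance $\delta$ of $\zeta$. It is *steep* at $\zeta$ if it has slope at least $1$ along some direction near $\zeta$.

**Lemma 2.** *Let $(k',M)$ be $(k,3U)$ or $(2k,63kU)$. There are functions $\Psi_x:\mathbb R^{k'}\to[-M,M]$, each $9U$-Lipschitz in every coordinate, and a rule independent of $x$ by which each point names two elements of $\mathbb Z^D$, with the following properties.*

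*(a) Suppose that $x,x'$ agree up to index $t<\ell$, and that $\zeta$ names no $x_s$ or $x_s'$ with $s>t$. Then $|\Psi_x(\zeta)-\Psi_{x'}(\zeta)|\le M/\ell$. If also $x_{t+1}=x'_{t+1}$, the two values are equal.*

*(b) If $k'=k$, then $\Psi_x$ is steep at every $\zeta$ with $\|\zeta\|_\infty\le K+3$ that does not name $x_\ell$. Moreover, $\Psi_x\ge U$ on $[-1,1]^k$, and $\Psi_x(\zeta)\le0$ when $\|\zeta\|_\infty\ge K+2$.*

*(c) If $k'=2k$, then $\Psi_x$ is steep at every point that does not name $x_\ell$.*

Lemma 2 is proved in Appendix D. Put $P_x=\frac12+\Psi_x/(4M)$, which takes values in $[1/4,3/4]$.

**Lemma 3.** *Draw the keys independently and uniformly. Suppose that an algorithm makes $\ell^3$ adaptive queries $\zeta$, each answered by a fresh Bernoulli bit of mean $P_x(\zeta)$. The probability that some query names $x_\ell$ is at most $1/4$.*

**Proof.** Given $\zeta$ and $x_0,\dots,x_t$, complete the sequence with the first key in each $V_s$, $s>t$, that $\zeta$ does not name. Let $Q_t(\zeta)$ be the value of $P$ at $\zeta$ for this completion. Define $Q_t^+(\zeta)=Q_t(\zeta)$ if $\zeta$ names $x_{t+1}$, and $Q_t^+(\zeta)=Q_{t+1}(\zeta)$ otherwise.

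The function $Q_t$ depends only on $x_{\le t}$, and $Q_t^+$ only on $x_{\le t+1}$. By Lemma 2(a), $|Q_t^+-Q_t|\le1/(4\ell)$, and $Q_t^+(\zeta)=P_x(\zeta)$ unless $\zeta$ names a key of index greater than $t$.

Divide the queries into phases $t=0,\dots,\ell-1$ of length $\ell^2$. Let $\mathcal E_t$ be the event that a query in phase $t$ names a key of index greater than $t$. Consider an auxiliary experiment in which phase $t$ is answered using $Q_t^+$. It can be coupled to agree with the real experiment until some $\mathcal E_t$ occurs. It therefore suffices to show that $\Pr(\mathcal E_t)\le1/(4\ell)$ in the auxiliary experiment.

Fix $t$ and stop after phase $t$. Form a reference experiment by answering this phase using $Q_t$ instead. There, all queries are independent of $x_{>t}$. Each query names two strings, and each string lies in at most one $V_s$. So $\mathcal E_t$ has reference probability at most $2\ell^2/(64\ell^4)$.

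Each answer in phase $t$ multiplies the second moment of the likelihood ratio by at most

$$
1+\frac{(4\ell)^{-2}}{3/16}=1+\frac1{3\ell^2}.
$$

The second moment is thus at most $2$. By Cauchy–Schwarz, $\Pr(\mathcal E_t)\le(4\ell^2/(64\ell^4))^{1/2}=1/(4\ell)$. ∎

### B.2 The environments

Use $k'=k$ for Theorem 2 and $k'=2k$ for Theorem 3. In Theorem 2, set $\sigma=1$ and $\mu_i(\theta)=p_i(\theta)$. In Theorem 3, set $\mu_i(\theta)=\langle\theta,\phi(o_i)\rangle$, where the $o_i$ are the inputs with orthonormal features. Let

$$
m=\Big\lfloor\frac{\bar H}{2k'}\Big\rfloor,\qquad\Lambda=\log(100kU),\qquad\beta=\frac{\delta}{4\sigma}\sqrt{\frac m\Lambda}.
$$

Then $\Lambda\le C\log(kn)$ and $\beta\ge c\,\sigma^{-1}k^{-5/2}\sqrt{\bar H/\log(kn)}$.

During the first $k'm$ steps, the environment presents each input $o_i$ exactly $m$ times and pays no reward. Its state records the time and the running sums needed to compute a vector $Y$. In Theorem 2, $Y_i$ is the fraction of the actions at $o_i$ that lie in $\mathcal A_i$, so there are finitely many states. In Theorem 3, $Y_i$ is the average of those actions.

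The last of these transitions leads to a good absorbing state with probability $P_x(\beta(Y-\mu(\theta_0)))$, and otherwise to a bad absorbing state. The good state pays $R_0$ per step and the bad state pays $0$. Both have input $o_1$. Therefore $J(\theta)=\mathcal J(\mu(\theta))$, where

$$
\mathcal J(\mu)=R_0H'\Big(\frac12+\frac{\mathbb E_\mu\Psi_x(\beta(Y-\mu(\theta_0)))}{4M}\Big),\qquad
H'=\sum_{h=k'm}^{H-1}\gamma^h\ge\frac{\bar H}2. \tag{2}
$$

Under $\pi_\theta$, the coordinates of $Y$ are independent.

Whatever rule the learner uses to act, its trajectory can be simulated with one query of the kind in Lemma 3. Treat $\hat\zeta=\beta(\mu(\hat\theta)-\mu(\theta_0))$ as one further query. Since $n+1\le\ell^3$, there is a fixed $x$ for which, with probability at least $3/4$, $\hat\zeta$ does not name $x_\ell$. We fix this $x$ and work on that event.

### B.3 From slopes to policy gradients

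For every bounded Lipschitz function $f$ on $\mathbb R$,

$$
\frac{d}{d\mu_i}\mathbb Ef(Y_i)=\mathbb Ef'(\tilde Y_i). \tag{3}
$$

In Theorem 3, this holds with $\tilde Y_i=Y_i$, because $\mu_i$ is a location parameter. In Theorem 2, the left side equals $m\,\mathbb E[f((Z+1)/m)-f(Z/m)]$ with $Z\sim\mathrm{Bin}(m-1,\mu_i)$. So (3) holds with $\tilde Y_i=(Z+Z')/m$, where $Z'$ is uniform on $[0,1]$. We can couple this variable so that $|\tilde Y_i-Y_i|\le1/m$.

With probability at least $1-2e^{-2\Lambda}$, both $Y_i$ and $\tilde Y_i$ are within $4\sigma\sqrt{\Lambda/m}=\delta/\beta$ of $\mu_i$. For Theorem 2 this is Hoeffding's inequality. For Theorem 3, both noise laws satisfy $\mathbb Ee^{s\xi}\le e^{2s^2}$ for $|s|\le1/2$. We apply Chernoff's bound with $s=\sqrt{\Lambda/m}$, which is at most $1/2$ by the assumption on $\bar H$. The probability that some coordinate fails is at most $\kappa=1/(25U)$.

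Suppose that $\Psi_x$ is steep at $\hat\zeta$ along $\pm e_i$. Apply (3) conditionally on the other coordinates. The signed derivative of $\Psi_x$ is at least $1$ outside an event of probability $\kappa$, and it is always at least $-9U$. Its mean is therefore at least $1/2$. By (2),

$$
|\partial_i\mathcal J(\mu(\hat\theta))|\ge\frac{R_0\bar H\beta}{16M}. \tag{4}
$$

**Proof of Theorem 3.** Lemma 2(c) gives (4). By orthonormality, $\|\nabla J\|=\|\nabla\mathcal J\|$. Substituting the bounds on $\beta$ and $M=63kU$ proves the theorem. ∎

**Proof of Theorem 2.** If $\|\hat\zeta\|_\infty\le K+3$, then Lemma 2(b) gives (4). The chain rule gives $\|\nabla J(\hat\theta)\|\ge\lambda(\hat\theta)\|\nabla\mathcal J\|$. Also $\|p(\hat\theta)-p(\theta_0)\|_\infty\le(K+3)/\beta$. With $M=3U$, these bounds give (b).

Otherwise, the expectation in (2) is at most $3U\kappa$ at $\hat\theta$, and at least $U-4U\kappa$ at $\theta_0$. The difference is at least $3U/4=M/4$. By (2), $J(\theta_0)-J(\hat\theta)\ge R_0\bar H/32$, which is (a). ∎

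**Proof of the corollaries.** Take $k=2\lceil\log X\rceil$. We may assume $n\le X^3$, so that $n^{8/k}\le e^{12}$ and $\log(kn)\le C\log X$.

In Corollary 1, the condition on $\bar H$ makes the radius in Theorem 2(b) at most $\Delta$. Case (b) then gives $\|\nabla J(\hat\theta)\|\ge c\,\epsilon X/(n^{1/3}\log^4X)$. This exceeds $\epsilon$ unless $n\ge c^3X^3/\log^{12}X$.

In Corollary 2, take logistic noise, $\|\phi\|\le1$ and $\sigma=1/G$. Assumption 2 holds with constants $G$ and $G^2/2$. Theorem 3 gives $\mathbb E\|\nabla J(\hat\theta)\|\ge c\,\epsilon X/(n^{1/3}\log^5X)$, which proves the lower bound. The upper bound is Theorem 1, since $\Gamma\le\sqrt2G$. ∎

## Appendix C. Proof of Remark 3

We reuse uniformly random trajectories, as in Kearns et al. (1999). Let $\hat J(\theta)$ be the average, over $n$ such trajectories, of the discounted return multiplied by $\prod_{h<H}|\mathcal A|\pi_\theta(a_h|s_h)$. This estimator is unbiased. Each summand and its first two derivatives are bounded by some $K_0=O(H^3|\mathcal A|^H)$.

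Return a maximizer $\hat\theta$ of $\hat J(\theta)-\frac\epsilon2\|\theta-\theta_0\|$. It lies within distance $4K_0/\epsilon$ of $\theta_0$, and it satisfies $\|\nabla\hat J(\hat\theta)\|\le\epsilon/2$ and $\hat J(\hat\theta)\ge\hat J(\theta_0)$.

Apply Hoeffding's inequality over a $c\epsilon/K_0$-net of this ball and a $1/2$-net of the unit sphere. With $n=O(dK_0^2\epsilon^{-2}\log(K_0/\epsilon))$, the values and gradients of $\hat J$ are uniformly accurate to $\epsilon/2$ on the ball, with probability at least $2/3$. For $\epsilon<R_0/32$, the output is then a non-degrading $\epsilon$-FOSP. Finally, $K_0=\epsilon^{-o(1)}$ when $H=o(\log(1/\epsilon))$. ∎

## Appendix D. Supplemental Lemmas

Distances in this appendix are in $\ell_\infty$ unless stated otherwise. Write $[s]=\min\{1,s_+\}$.

### D.1 Tubes around a tree

Let $\mathcal T\ni0$ be a finite tree made of edges of the lattice $16\mathbb Z^{k-1}$, viewed as a subset of $\mathbb R^{k-1}$. A single vertex is allowed. Fix a rule for breaking ties between nearest lattice points. If $w$ is within distance $4$ of $\mathcal T$, then its nearest lattice point is a vertex of $\mathcal T$, and every edge within distance $4$ of $w$ contains that vertex.

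**The tube function.** Let $a_i=[\operatorname{dist}(w_i,16\mathbb Z)-1]$. Independently for each $i$, replace $w_i$ by the nearest multiple of $16$ with probability $1-a_i$. Otherwise replace it by the interval between consecutive multiples that contains it. Let $\Phi_{\mathcal T}(w)$ be the probability that the resulting product set is contained in $\mathcal T$.

The following facts are immediate:

- $\Phi_{\mathcal T}$ is $1$-Lipschitz in each coordinate.
- It equals $1$ within distance $1$ of a vertex, and $0$ at distance at least $2$ from $\mathcal T$.
- It does not decrease when a coordinate moves toward its nearest multiple of $16$.

**The height function.** Choose a root $v^*$. Let $u_v$ be the direction from a vertex $v$ to its parent, with $u_{v^*}=0$. Put $f(v)=d_{\mathcal T}(0,v^*)-d_{\mathcal T}(v,v^*)$, where $d_{\mathcal T}$ is path length. For $\|w-v\|_\infty\le4$, define

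$$
f(w)=f(v)-\|w-v\|_1+2\langle u_v,w-v\rangle_+ .
$$

If $w$ is within distance $4$ of the edge from $v$ to its parent $v'$, and $s=\langle u_v,w-v\rangle\in[4,12]$, define

$$
f(w)=f(v')-\|w-v'\|_1+\frac{s-4}4\langle u_{v'},w-v'\rangle_+ .
$$

Since $f(v')=f(v)+16$, the formulas agree at $s=4$ and at $s=12$. They define a continuous function on the $4$-neighborhood of $\mathcal T$, with partial derivatives at most $2$ in absolute value. In particular, $|f(w)-f(v)|\le8k$ for the nearest vertex $v$.

**Lemma 4.** *(a) If $\Phi_{\mathcal T}(w)\in[1/4,3/4]$, then $\Phi_{\mathcal T}$ has slope at least $1/(2k)$ along some direction near $w$.*

*(b) Suppose that $\operatorname{dist}(w,\mathcal T)\le5/2$ and $\|w-v^*\|_\infty>1/2$. Along some direction near $w$, the function $f$ has slope at least $1$, and both $\Phi_{\mathcal T}$ and $\Phi_{\{v^*\}}$ have slope at least $0$.*

**Proof.** (a) Let $I_i$ be the probability that the random choice in coordinate $i$ decides containment. The Efron–Stein inequality gives

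$$
\frac3{16}\le\Phi_{\mathcal T}(1-\Phi_{\mathcal T})\le\sum_ia_i(1-a_i)I_i .
$$

So some $i$ has $a_i,1-a_i\ge3/(16k)$ and $I_i\ge3/(4k)$. Within distance $\delta$ of $w$, $a_i$ stays in $(0,1)$ and $I_i$ changes by at most $k\delta$. Moving coordinate $i$ toward its nearest multiple of $16$ increases $\Phi_{\mathcal T}$ at rate $I_i\ge1/(2k)$.

(b) First suppose that some coordinate of $w$ is farther than $5/2$ from $16\mathbb Z$. Then $w$ lies beside an edge, from $v$ to its parent $v'$, that runs along this coordinate. Take the direction $u_v$. The corresponding $a_i$ equals $1$ near $w$, so both tube functions are constant along $u_v$. Each formula for $f$ has slope at least $1$, since $u_{v'}\ne-u_v$.

Otherwise, $w$ is within $5/2$ of a vertex $v$. If $\langle e,w-v\rangle>1/2$ for some direction $e\ne u_v$, take $-e$. This moves a coordinate toward its nearest multiple of $16$, and $f$ has slope $1$.

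If there is no such $e$, then $v\ne v^*$, and we take $u_v$. Near $w$, the random product set is either $v$ or the edge to its parent. So $\Phi_{\mathcal T}=1$ and $\Phi_{\{v^*\}}=0$ there, and $f$ has slope $1$. ∎

### D.2 Proof of Lemma 2

**Step 1: the tree.** Write lattice points as $16(y^0,y^1,b)$, with $y^0,y^1\in\mathbb Z^D$ and $b\in\mathbb Z$. A point $\zeta=(z,w)\in\mathbb R\times\mathbb R^{k-1}$ names the strings $y^0,y^1$ of the lattice point nearest to $w$.

Fix a spanning tree of the grid on $V$ with diameter at most $kq$ edges, for example a shortest-path tree from $0$. For $0\le t\le\ell$, *room $t$* is a copy of it on the points with

$$
b=t\bmod2,\qquad y^b=x_t,\qquad y^{1-b}\in V .
$$

The rooms are disjoint because the keys are distinct. Join rooms $t$ and $t+1$ by the edge that flips $b$ while the two strings equal $x_t$ and $x_{t+1}$. The result is a tree $\mathcal T$ containing $0$. Its diameter in path length is at most $64kq\ell$.

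Let $v^{\rm end}$ be the vertex at which room $\ell$ is entered. Let $f^-$ and $f^+$ be the height functions for the roots $0$ and $v^{\rm end}$, respectively.

**Step 2: a function that is steep away from the last key.** Define

$$
\varphi_0=1,\qquad\varphi_1=\Phi_{\{0\}},\qquad\varphi_2=\Phi_{\mathcal T},\qquad\varphi_3=0,
$$

$$
\chi_0=-\|w\|_1,\qquad\chi_1=[4-\operatorname{dist}(w,\mathcal T)]f^-,\qquad\chi_2=[4-\operatorname{dist}(w,\mathcal T)]f^+,
$$

where $\chi_1,\chi_2$ are extended by zero. For $\|w\|_\infty\le K+2$ we have $|\chi_j|\le A/4$. Also $|f^\pm|\le A/4$.

For $j=0,1,2$, let $z_j=6j+3$ and $\omega_j(z)=[3-|z-z_j|]$. Let $\varphi(z,w)$ pass linearly from $\varphi_j(w)$ to $\varphi_{j+1}(w)$ as $z$ crosses $[z_j-1,z_j+1]$, and be constant in $z$ elsewhere. Set

$$
F(z,w)=Az\big(2\varphi(z,w)-1\big)+\sum_{j=0}^2\omega_j(z)\chi_j(w).
$$

*Claim.* If $\|\zeta\|_\infty\le K+1/2$ and $\zeta$ does not name $x_\ell$, then $F$ is steep at $\zeta$ along a direction $u$ with $\langle u,\zeta\rangle\le K-1$.

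Suppose first that $|z-z_j|\le3/2$ for some $j$. Near $\zeta$, we have $z>0$ and $\omega_j=1$, the other $\omega_{j'}$ vanish, and $\varphi$ is a convex combination of $\varphi_j$ and $\varphi_{j+1}$. There are four cases.

1. If $j\le1$ and $\|w\|_\infty\le1/2$, then $\varphi=1$ near $\zeta$, so $\partial_zF=A$.
2. If $j=0$ and some $|w_i|>1/2$, move $w_i$ toward $0$. Then $\chi_0$ has slope $1$, and $\varphi_1=\prod_{i'}[2-|w_{i'}|]$ does not decrease.
3. If $j\ge1$ and $\operatorname{dist}(w,\mathcal T)>5/2$, then $\varphi=0$ near $\zeta$, so $\partial_zF=-A$.
4. In the remaining cases, $\chi_j$ equals its height function near $w$, and Lemma 4(b) supplies the direction. For $j=2$, the lemma applies because a point within $1/2$ of $v^{\rm end}$ would name $x_\ell$.

Now suppose that $|z-z_j|>3/2$ for all $j$. Near $\zeta$, $\varphi$ is a single function $\varphi_{j'}(w)$. If $|2\varphi(\zeta)-1|\ge1/2$, then $2\varphi-1$ keeps its sign and has magnitude at least $3/8$ near $\zeta$. So $F$ has slope at least $3A/8-A/4\ge1$ in one of the two $z$ directions. Otherwise $j'\in\{1,2\}$, the point $w$ is within $2$ of $\mathcal T$, and $z\ge4$ near $\zeta$. Lemma 4(a) then gives slope at least $8A/(2k)-2\ge1$.

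We increased $z$ only when $z\le14$, and decreased it only when $z>0$. We changed $w$ either toward $0$ or within $5/2$ of $\mathcal T\subset[0,K-16]^{k-1}$. Since $K\ge32$, this proves the claim.

On $\|\zeta\|_\infty\le K+2$ we have $|F|\le U$, and the partial derivatives of $F$ are at most $33A\le U$ in absolute value. Wherever $|\zeta_i|\ge K$, the function $F$ is non-increasing in $|\zeta_i|$.

**Step 3: dependence on the keys.** Let $x,x',t,\zeta$ be as in (a), and let $v$ be the lattice point nearest to $w$. It lies in no room of index greater than $t$, for either sequence. If it lies in no room at all, then $\varphi_2,\chi_1,\chi_2$ vanish at $w$ for both sequences, and the values of $F$ agree.

Otherwise $v$ lies in a room of index at most $t$. The edges at $v$ are the same in both trees and lead to rooms of index at most $t$, because $\zeta$ names neither $x_{t+1}$ nor $x'_{t+1}$. Hence $\varphi_2(w)$, $\chi_1(w)$ and the cutoff factor in $\chi_2(w)$ agree.

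In rooms $0,\dots,t$, the vertex values of $f^+$ and the parent directions are determined by $x_{\le t+1}$. So the values of $F$ agree if $x_{t+1}=x'_{t+1}$.

In general, $x_{\le t}$ determines $f^+$ at the vertices of rooms $0,\dots,t-1$ and at the entrance of room $t$, where the entrance of room $0$ is the origin. Every vertex of room $t$ is within path length $16kq$ of that entrance. Thus the two values of $F(\zeta)$ differ by at most $32kq+16k\le A/\ell$.

**Step 4: a single hill.** Define

$$
\tilde F(\zeta)=(F(\zeta)+2U)\prod_{i=1}^k[K+2-|\zeta_i|].
$$

It takes values in $[0,3U]$, is $4U$-Lipschitz in each coordinate, and is non-increasing in $|\zeta_i|$ wherever $|\zeta_i|\ge K$. For $k'=k$, let

$$
\Psi_x(\zeta)=\tilde F(\zeta)-\sum_{i=1}^k\min\{4,(|\zeta_i|-K)_+\}.
$$

If $\|\zeta\|_\infty\le K+1/2$, then $\tilde F=F+2U$ near $\zeta$. The subtracted sum does not increase along the direction in the claim, so $\Psi_x$ is steep unless $\zeta$ names $x_\ell$. If some $|\zeta_i|\in(K+1/2,K+3]$, moving that coordinate toward $0$ gives slope at least $1$. The value bounds in (b) are immediate, and (a) follows from Step 3.

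**Step 5: tiling.** For $k'=2k$, let $K'=2K+6$. Let $\psi$ be the $2K'$-periodic function with

$$
\psi(s)=-5U\min\{6,(|s|-K)_+\}\qquad\text{for }|s|\le K'.
$$

It has flat tops of radius $K$ at even multiples of $K'$, and flat bottoms of radius $K$ at odd multiples.

For each $y\in K'\mathbb Z^{2k}$, fix a set $I(y)$ of $k$ coordinates on which $y/K'$ has the same parity. Let $\varsigma(y)=1$ if this parity is even, and $\varsigma(y)=-1$ otherwise. Define

$$
\Psi_x(\zeta)=\sum_{i=1}^{2k}\psi(\zeta_i)+\sum_y\varsigma(y)\,\tilde F\big((\zeta-y)_{I(y)}\big)\prod_{i\notin I(y)}[K+2-|\zeta_i-y_i|].
$$

The terms of the second sum have disjoint supports, so that sum is $4U$-Lipschitz in each coordinate. Hence $\Psi_x$ is $9U$-Lipschitz in each coordinate, and $|\Psi_x|\le63kU$. Let $\zeta$ name the strings named by $(\zeta-y)_{I(y)}$ for the nearest $y$. Property (a) again follows from Step 3.

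If a coordinate of $\zeta$ is farther than $K+1/2$ from $K'\mathbb Z$, then $\psi$ has slope $\pm5U$ in that coordinate near $\zeta$. This exceeds the contribution of the second sum by at least $U$, so $\Psi_x$ is steep.

Otherwise, $\zeta$ is within $K+1/2$ of some $y$. Near $\zeta$, up to a function of the coordinates outside $I(y)$,

$$
\varsigma(y)\Psi_x(\zeta)=F\big((\zeta-y)_{I(y)}\big)-5U\sum_{i\in I(y)}(|\zeta_i-y_i|-K)_+ .
$$

By the claim, this function is steep unless $\zeta$ names $x_\ell$. Reversing the direction when $\varsigma(y)=-1$ shows that $\Psi_x$ is steep as well. This proves (c). ∎
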